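\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\lf}{\bullet}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Change points with an arbitrary past]{Change points in preferential attachment with an arbitrary past:\\ a doubling threshold for long range dependence}
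\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preferential attachment trees remember their early evolution. Bhamidi, Jin and Nobel showed that even the degree exponent is fixed by the dynamics before a change point. We determine what this long range dependence does to inference. The first $\sigma n$ vertices form an arbitrary unknown tree, the remaining vertices arrive by affine preferential attachment with unknown parameters and change points, and only the final unlabelled tree on $n$ vertices is observed. There is a sharp threshold at the moment when the tree has doubled. Change points after time $2\sigma n$, and the parameters in force after that time, can be estimated consistently, uniformly over the past. Earlier ones cannot: different rules, started from suitable pasts, produce trees whose laws are exponentially close. If one parameter governs all growth after time $\sigma n$ and $\sigma<1/2$, its minimax rate of estimation is $n^{-(1-2\sigma)/(2-2\sigma)+o(1)}$. This rate is attained by an estimator that does not know $\sigma$.
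\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Models of growing networks are fitted to data in order to learn how a network is growing and whether its way of growing has changed. Often the data are a single snapshot, with no record of when each vertex arrived. The statistical theory for this situation assumes that a known family of models has described the network from its beginning, or from a seed of negligible size. Real networks are founded, merged and restructured before they settle into regular growth. One would like to infer the recent dynamics without having to model the earlier ones.

The classical analogue is discouraging. Suppose that the first $\sigma n$ of $n$ observations are arbitrary and the rest are independent $N(\theta,1)$ variables. If the order is known, one discards the initial segment. If the order is lost, this is a version of Huber's contamination model \cite{Hu}, and $\theta$ cannot be estimated consistently for any $\sigma>0$. For networks one might expect worse, because the old vertices also steer the new ones. Bhamidi, Jin and Nobel \cite{BJN} studied preferential attachment whose parameter changes after a positive fraction of the vertices has arrived. They proved that the degree exponent is that of the \emph{earlier} dynamics, however small the fraction. They described this as long range dependence.

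We show that the later dynamics can nevertheless be separated completely from an arbitrary past, and we find exactly how long this takes. There are two main results.
\begin{enumerate}[\upshape (a)]
\item An arbitrary past of $\sigma n$ vertices obscures the next $\sigma n$ steps and no more. From the final unlabelled tree, a change point at time $\gamma n$ can be located consistently if $\gamma>2\sigma$, and cannot be if $\gamma<2\sigma$. The same threshold holds for the attachment parameters.
\item Suppose that the network switches at time $\sigma n$ from an arbitrary mechanism to preferential attachment with parameter $\beta$. We determine the minimax exponent for estimating $\beta$. It equals $(1-2\sigma)/(2-2\sigma)$, and so falls continuously from the parametric value $1/2$ at $\sigma=0$ to zero at $\sigma=1/2$.
\end{enumerate}
The estimators use only the sizes of subtrees. The lower bounds apply to every function of the tree.

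\subsection{Organization of the paper}
Sections \ref{sec:model} and \ref{sec:notation} give the model and the notation. The results are stated in Section \ref{sec:res}. Earlier work, the ideas behind the proofs and open questions are collected in Section \ref{sec:disc}. Section \ref{sec:proofs} analyzes subtree sizes and proves consistency beyond the threshold. Section \ref{sec:lower} constructs indistinguishable pasts and proves both lower bounds. Section \ref{sec:rate} proves the upper bound on the rate.

\subsection{Model formulation}\label{sec:model}
Fix $\sigma\in(0,1)$ and an interval $\cI=[\beta_-,\beta_+]$ with $-1<\beta_-<\beta_+<\infty$. A \emph{rule} is a step function $\beta:(\sigma,1]\to\cI$. It takes the value $\beta_i$ on $(\gamma_i,\gamma_{i+1}]$, where
\[
\sigma=\gamma_0<\gamma_1<\dots<\gamma_k<\gamma_{k+1}=1
\]
and consecutive values differ. We call $\gamma_1,\dots,\gamma_k$ its \emph{change points}, and write $\cR_K$ for the set of rules with $k\le K$. A \emph{past} is any rooted tree $\fs$ on $n_0=\lfloor\sigma n\rfloor$ vertices. Given a past and a rule, grow a tree as follows.
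\begin{enumerate}[\upshape (a)]
\item Set $\cT_{n_0}=\fs$.
\item For $n_0<m\le n$, vertex $m$ becomes a child of $v\in\cT_{m-1}$ with probability proportional to $d_v+1+\beta(m/n)$, where $d_v$ is the current number of children of $v$.
\end{enumerate}
The observation is the \emph{shape} of $\cT_n$, that is, its isomorphism class as an unrooted tree. Its law is denoted by $\pr_{\fs,\beta}$, and an estimator is a function of the shape.

A bound that is uniform in $\fs$ also holds for random pasts. The model of \cite{BJN} is the special case in which $\fs$ is itself a preferential attachment tree.

\subsection{Preliminary notation}\label{sec:notation}
We use two equivalent forms of the parameter,
\[
\rho=\frac1{2+\beta},\qquad b=1-\rho .
\]
Write $\cB\subset(0,1)$ for the compact range of $b$. The attachment weight of $v$ may be taken to be $1-\rho+\rho d_v$. With this normalization, a vertex and its descendants have total weight $j-\rho$ when there are $j$ of them in all.

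For an edge $e$ of $\cT_n$, let $|e|$ be the number of vertices in the smaller component of $\cT_n-e$. Our estimators depend only on
\[
\hat G_n(z)=\frac1n\sum_e z^{|e|-1}.
\]
Its deterministic approximation is built as follows. For $|z|<1$ and $t\le 1$ put
\[
z_t=\frac{tz}{1-(1-t)z},\qquad e_t(z)=\exp\Big(-\int_t^1 b(u)(1-z_u)\frac{du}u\Big).
\]
Then $|z_t|\le|z|$ and $|e_t(z)|\le1$. Let $\cP$ be the set of power series whose coefficients are nonnegative and have sum at most one. For a rule $\beta$ and $P\in\cP$ define
\begin{equation}\label{eq:G}
G_{\beta,P}(z)=\int_\sigma^1e_t(z)\,dt+\sigma e_\sigma(z)P(z_\sigma).
\end{equation}
Finally, for $\sigma\le1/2$ set
\[
\lambda=\frac1{2\sigma}-1,\qquad \kappa(\sigma)=\frac{\lambda}{2\lambda+1}=\frac{1-2\sigma}{2(1-\sigma)}.
\]
Constants $C,c_0>0$ may change from line to line. They never depend on $n$ or on the past.

\section{Results}\label{sec:res}

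\subsection{The doubling threshold}
Let $(\hat\beta_n,\hat P_n)$ minimize $\int_0^{1/2}|\hat G_n(z)-G_{\beta,P}(z)|\,dz$ over $\cR_K\times\cP$. We will see that a minimizer exists.

\begin{thm}\label{thm:after}
For every $\sigma<1/2$ and $K\ge0$,
\[
\sup_{\beta\in\cR_K}\ \sup_{\fs}\ \E_{\fs,\beta}\int_{2\sigma}^1|\hat\beta_n(t)-\beta(t)|\,dt\longrightarrow0\qquad\text{as }n\to\infty .
\]
\end{thm}

Before time $2\sigma n$, on the other hand, every small modification of the rule can be cancelled by a modification of the past. To state this, let $\cQ_n(\beta,\eps)$ be the set of mixtures of the laws $\pr_{\fs,\tilde\beta}$, where $\fs$ is any past and $\tilde\beta$ is obtained from $\beta$ by moving each change point by at most $\eps$. If $\beta$ is constant, only the past is randomized.

\begin{thm}\label{thm:before}
For every $q\in(1,2)$ there is $d(q)>0$ with the following property. Let $\sigma\in(0,1)$, and let $\beta,\beta'$ be rules that agree at all times $t>q\sigma$ and satisfy
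\[
\int_\sigma^1|\rho(t)-\rho'(t)|\,\frac{dt}t\le d(q).
\]
Then for every $\eps>0$ there is $c_0>0$ such that, for all large $n$, some $Q\in\cQ_n(\beta,\eps)$ and $Q'\in\cQ_n(\beta',\eps)$ satisfy
\[
d_{\rm TV}(Q,Q')\le e^{-c_0n}.
\]
\end{thm}

Call a change point $\gamma_i$ or a value $\beta_i$ of a rule \emph{recoverable} if some estimator of it is consistent uniformly over all pasts and over some neighbourhood of the parameter vector $(\gamma_1,\dots,\gamma_k,\beta_0,\dots,\beta_k)$.

\begin{cor}\label{cor:threshold}
For every $\sigma\in(0,1)$ and every rule:
\begin{enumerate}[\upshape (a)]
\item the change point $\gamma_i$ is recoverable if $\gamma_i>2\sigma$, and is not recoverable if $\gamma_i<2\sigma$;
\item the value $\beta_i$ is recoverable if $\gamma_{i+1}>2\sigma$, and is not recoverable if $\gamma_{i+1}<2\sigma$.
\end{enumerate}
In particular, the parameter in force at the time of observation is recoverable if $\sigma<1/2$ and is not recoverable if $\sigma>1/2$.
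\end{cor}

\begin{rem}
The threshold depends neither on the parameters nor on the size of the jumps. Before it, no jump can be located consistently, and a small enough jump cannot even be detected. If $\sigma$ exceeds an absolute constant less than one, the hypotheses of Theorem \ref{thm:before} hold with $q=3/2$ for \emph{every} pair of rules.
\end{rem}

\begin{rem}
The pasts in Theorem \ref{thm:before} need not be exotic. The proof starts from any prescribed tree of a suitable size and inserts independent random pieces whose sizes have exponential tails. The proportion of inserted vertices can be made to tend to zero with the distance between the rules.
\end{rem}

\subsection{The optimal rate after a change point}\label{sec:res-rate}
Now let the rule be a constant $\beta\in\cI$. Thus $\sigma$ is a change point from an arbitrary mechanism to preferential attachment, and we treat it as unknown. For $c\in\cB$ and $s\in\mathbb C\setminus(-\infty,0]$ let
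\[
I_c(s)=\int_0^\infty\frac{(s+y)^{-c}}{(1+y)^2}\,dy ,
\]
with principal powers. For $x\ge1$ and $j\in\{0,1\}$ define
\begin{equation}\label{eq:Psi}
\Psi_j(c,x)=\frac1{2\pi i}\int_{\re s=1}s^je^{xs+s^2}\Big(s^{-c}\,\hat G_n(1-1/s)-I_c(s)\Big)\,ds ,
\end{equation}
and put $\Psi=|\Psi_0|+|\Psi_1|$. Let $x(c)$ be the least positive integer such that
\begin{equation}\label{eq:test}
\Psi(c,x)\le w_n(x):=(\log n)^4e^{x/2}n^{-1/2}\qquad\text{for all integers }x\in[x(c),\log n].
\end{equation}
Choose $b_n^*\in\cB$ to minimize $x(\cdot)$, and let $\beta_n^*$ be the corresponding value of $\beta$. This estimator does not depend on $\sigma$.

\begin{thm}\label{thm:rate}
The minimax rate for estimating $\beta$ is $n^{-\kappa(\sigma)+o(1)}$. More precisely:
\begin{enumerate}[\upshape (a)]
\item For every $\sigma\in(0,1/2)$,
\[
\sup_{\beta\in\cI}\ \sup_\fs\ \pr_{\fs,\beta}\Big(|\beta_n^*-\beta|>(\log n)^8\,n^{-\kappa(\sigma)}\Big)\longrightarrow0 .
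\]
\item For every $\sigma\in(0,1/2]$, every $\eps>0$ and all estimators $\tilde\beta_n$, which may depend on $\sigma$,
\[
\liminf_{n\to\infty}\ \sup_{\beta\in\cI}\ \sup_\fs\ \pr_{\fs,\beta}\Big(|\tilde\beta_n-\beta|>n^{-\kappa(\sigma)-\eps}\Big)\ge\frac12 .
\]
\end{enumerate}
\end{thm}

For example, if the first quarter of the network is arbitrary, the optimal error is $n^{-1/3+o(1)}$.

\begin{rem}
By Proposition \ref{prop:lln} below with $z=0$, the proportion of leaves in $\cT_n$ is close to $\int_\sigma^1t^b\,dt+\sigma^{1+b}p$, where $p$ is the proportion of leaves in the past. An unknown past therefore shifts the leaf density, on which the estimator of \cite{BJN} is based, by an unknown constant. The same formula, with $\cT_n$ in the role of the past, gives the leaf density after further growth by a fixed factor. It is strictly monotone in $b$. So this future density can be forecast consistently if $\sigma<1/2$, and cannot be if $\sigma>1/2$.
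\end{rem}

\section{Discussion}\label{sec:disc}

\subsection{Change points in preferential attachment}
The model with a change point is due to Bhamidi, Jin and Nobel \cite{BJN}, whose estimator uses the leaf counts along the whole history. Banerjee, Bhamidi and Carmichael \cite{BBC} treated general attachment functions, and showed that the initial dynamics still determine the tail of the degree distribution. Cirkovic, Wang and Zhang \cite{CWZ} asked whether this long range dependence corrupts estimation of the later parameter. They proved that it does not when the history is observed and the earlier dynamics are affine. Theorem \ref{thm:rate} and Corollary \ref{cor:threshold} answer the same question with both assumptions removed.

For a single snapshot, Bet, Bogerd, Castro and van der Hofstad \cite{BBCH} showed that a change occurring much more than $\sqrt n$ steps before the end can be detected. They conjectured that this is optimal. After progress by Kaddouri, Naulet and Gassiat \cite{KNG}, the conjecture was proved by Du, Gong and Xu \cite{DGX}. The latter also observed that the final leaf count locates the change point when the parameters are known. In these papers the network follows affine preferential attachment from its first vertex. The limit on detection then comes from random fluctuations, while the obstruction in Theorem \ref{thm:before} is a failure of identifiability.

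\subsection{Snapshots and seeds}
Estimation of a fixed attachment rule from one snapshot is studied in \cite{GV,GVCH,WWDR}, for initial graphs whose size does not grow with $n$. A seed of fixed size has a lasting influence on the law of the tree \cite{BMR,CDKM}. In that literature the rule is known and the seed is the object of interest. Here the roles are reversed, and the seed has linear size. We know of no earlier consistency result from one snapshot that allows an unknown, arbitrary seed of size $\sigma n$, for any $\sigma>0$.

\subsection{Robust estimation and extrapolation}
A breakdown point of $1/2$ is familiar in robust statistics, including for random graphs with corrupted vertices \cite{AJKSZ}. It usually reflects a symmetry between a clean half and a corrupted half. No such symmetry is present here. A closer relative is the estimator of Good and Toulmin \cite{GT} for unseen species, an alternating series that is stable until the sample is doubled. Our exponent $\kappa$ comes from interpolation between parallel lines in the complex plane. The use of such interpolation for rates of estimation follows work on lossy population recovery by Moitra and Saks \cite{MS} and by Polyanskiy, Suresh and Wu \cite{PSW}. There the noise channel is known and its input is estimated from independent samples. We estimate the channel, with an unknown input, from one dependent observation.

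\subsection{Proof techniques}
A Yule process run until its mean is $g$ has generating function $z/(g-(g-1)z)$. The inverse of this map is
\[
\frac{gz}{1+(g-1)z}=\sum_{j\ge1}g(1-g)^{j-1}z^j ,
\]
and these coefficients are absolutely summable exactly when $g<2$. Growth by a factor less than two can thus be undone by a signed measure of finite mass. In Section \ref{sec:lower} we do this for whole trees, and trade a change of the rule for a signed change of the past. A Galton--Watson construction then absorbs the negative part. We use the continuous time embedding of Athreya and Karlin \cite{AK}, as in \cite{BJN}, and the redirection description of affine attachment due to Krapivsky and Redner \cite{KR}. Writing flows as series indexed by trees goes back to Butcher \cite{Bu}.

Beyond the threshold, the past enters \eqref{eq:G} only through $P(z_\sigma)$. At $z=\infty$ we have $z_\sigma=-\sigma/(1-\sigma)$, which lies inside the unit disc exactly when $\sigma<1/2$. In that case $P(z_\sigma)$ is analytic at infinity for every past, and $\beta$ can be read from the expansion of $G_{\beta,P}$ there. The integrals \eqref{eq:Psi} carry out this analytic continuation stably. The choice of $x$ in \eqref{eq:test} is a form of Lepskii's method \cite{Le}.

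\subsection{Open questions}
We do not decide recoverability exactly at the threshold, although Theorem \ref{thm:rate}(b) rules out a polynomial rate for $\beta$ at $\sigma=1/2$. We prove consistency for change points beyond $2\sigma$, but do not determine their optimal rate. Our results concern trees and affine rules. It would be interesting to find the threshold for nonlinear rules, and for graphs in which each vertex brings several edges.

\section{Proofs}\label{sec:proofs}

This section proves Theorem \ref{thm:after}. For a vertex $v$ of a rooted tree, let $j_v$ be the number of its descendants, including $v$. The past is summarized by
\[
P_\fs(z)=\frac1{n_0}\sum_{v\in\fs}z^{j_v-1}\in\cP .
\]

\subsection{Convergence of the subtree size distribution}

\begin{prop}\label{prop:lln}
Fix $\sigma\in(0,1)$ and $K$. For all large $n$, all pasts $\fs$, all $\beta\in\cR_K$ and all $|z|<1$,
\[
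\E_{\fs,\beta}\big|\hat G_n(z)-G_{\beta,P_\fs}(z)\big|\le\frac{C}{\sqrt n\,(1-|z|)^2}.
\]
\end{prop}

\begin{proof}
Extend $\beta$ to the left of $\sigma$ by $\beta_0$, and let $\varphi_t(j)=z_t^{j-1}e_t(z)$ for $t\in[\sigma/2,1]$. Since $t\,\partial_tz_t=z_t(1-z_t)$, the left derivative in $t$ satisfies
\begin{equation}\label{eq:back}
t\,\partial_t\varphi_t(j)=(j-\rho(t))(1-z_t)\varphi_t(j)=-(j-\rho(t))\big(\varphi_t(j+1)-\varphi_t(j)\big).
\end{equation}
Hence $|\partial_t\varphi_t(j)|\le Cj|z|^{j-1}$, and $|\partial_t^2\varphi_t(j)|\le Cj^2|z|^{j-1}$ away from the change points. Both bounds are at most $C(1-|z|)^{-2}$.

Let $V_m=\sum_{v\in\cT_m}\varphi_{m/n}(j_v)$, with sizes computed in $\cT_m$. Put $t=(m+1)/n$ and $\rho=\rho(t)$. Given $\cT_m$, the size $j_v$ increases at the next step with probability $(j_v-\rho)/(m-\rho)$. The new vertex contributes $e_t(z)$. By \eqref{eq:back},
\[
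\E(V_{m+1}\mid\cT_m)-V_m-e_t(z)=\sum_{v\in\cT_m}\Big(\varphi_t(j_v)-\varphi_{t-1/n}(j_v)-\frac{t}{m-\rho}\,\partial_t\varphi_t(j_v)\Big).
\]
As $t/(m-\rho)=1/n+O(n^{-2})$, each summand is $O(n^{-2}(1-|z|)^{-2})$. The exceptions are the at most $K$ steps that straddle a change point, where each summand is $O(n^{-1}(1-|z|)^{-2})$. The sum of these errors over all steps is $O((1-|z|)^{-2})$.

Given $\cT_m$, the random part of $V_{m+1}$ is the sum of $\varphi_t(j_v+1)-\varphi_t(j_v)$ over the ancestors $v$ of the new vertex. These ancestors have distinct sizes, so the sum has modulus at most $2/(1-|z|)$. The martingale part of $V_n$ therefore has $L^2$ norm at most $2\sqrt n/(1-|z|)$. The bound on $\partial_t\varphi_t$ also gives
\[
V_{n_0}+\sum_{m=n_0+1}^ne_{m/n}(z)=n\,G_{\beta,P_\fs}(z)+O\big((1-|z|)^{-2}\big).
\]

It remains to compare $V_n=\sum_vz^{j_v-1}$ with $n\hat G_n(z)$. If $j_v\le n/2$, the edge $e$ from $v$ to its parent has $|e|=j_v$. The vertices with $j_v>n/2$ form a path and have distinct sizes. Thus $|V_n-n\hat G_n(z)|\le2/(1-|z|)$.
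\end{proof}

\subsection{The expansion at infinity}
From now on in this section $\sigma<1/2$, so $\lambda>0$. The substitution $z=1-1/s$ maps the half-plane $\re s>1/2$ onto the unit disc, and $s=0$ to $z=\infty$. For $|s|<1$ define
\[
A_b(s)=\int_0^1\frac{u^{-b}\,du}{(1-s+su)^2},\qquad B_b(s)=\int_0^\infty\frac{u^{-b}\,du}{(1-s+u)^2}.
\]
These functions are analytic in $s$ and smooth in $b\in(0,1)$. Substituting $u=s+y$ in the definition of $I_b$ gives
\begin{equation}\label{eq:IAB}
I_b(s)=B_b(s)-s^{1-b}A_b(s),\qquad A_b(0)=\frac1{1-b}.
\end{equation}
This holds for $s\in(0,1)$, and by continuation on the unit disc cut along $(-1,0]$.

\begin{lem}\label{lem:expansion}
Let $\beta$ be a rule, let $b=b(1)$, and let $P\in\cP$. Then
\begin{equation}\label{eq:GR}
G_{\beta,P}(1-1/s)=s^b\big(I_b(s)+R(s)\big),\qquad \re s>1/2,
\end{equation}
where $R$ is analytic on a half-plane containing $0$ in its interior. If $\beta$ is constant, then $R$ is analytic and $|R|\le1$ on $\re s>-\lambda$.
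\end{lem}

\begin{proof}
Use the variable $y=1/t-1$, and write $y_\sigma=1/\sigma-1=2\lambda+1$. Then $|dt|=(1+y)^{-2}dy$ and
\[
z_t=\frac{s-1}{s+y},\qquad e_t=\exp\Big(-\int_0^y\frac{b(1/(1+v))}{s+v}\,dv\Big).
\]
We have $|z_\sigma|<1$ exactly when $\re s>-\lambda$. On that half-plane $P(z_\sigma)$ is analytic and bounded by one.

Let $y_*=1/\gamma_k-1>0$. For $y\le y_*$ we have $e_t=s^b(s+y)^{-b}$. For $y\ge y_*$ the function $s^{-b}e_t$ is analytic on $\re s>-y_*$. So \eqref{eq:GR} holds with
\[
R(s)=\int_\sigma^{\gamma_k}s^{-b}e_t\,dt+\sigma s^{-b}e_\sigma P(z_\sigma)-\int_{y_*}^\infty\frac{(s+y)^{-b}}{(1+y)^2}\,dy ,
\]
which is analytic on $\re s>-\min(\lambda,y_*)$. If $\beta$ is constant, then $y_*=y_\sigma$ and the first term vanishes. Since $|s+y|\ge1$ for $y\ge y_\sigma$ and $\re s>-\lambda$, each of the other two terms is bounded by $\sigma$.
\end{proof}

By \eqref{eq:IAB} and \eqref{eq:GR}, the function $G_{\beta,P}(1-1/s)$ continues analytically to $\re s>0$. For small $s>0$ the continuation has a convergent expansion
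\begin{equation}\label{eq:key}
s^b(B_b+R)(s)-sA_b(s)=\sum_{j\ge0}a_js^{b+j}-\big(2+\beta(1)\big)\,s+\sum_{j\ge2}a_j'\,s^j .
\end{equation}
The exponents $b+j$ are not integers, and such expansions are unique. Hence \emph{the function $G_{\beta,P}$ determines $\beta(1)$}, through the coefficient of $s$. The past affects only the coefficients $a_j$.

\subsection{Identification and consistency}

\begin{prop}\label{prop:ident}
If $G_{\beta,P}=G_{\beta',P'}$ on $[0,1/2]$, then $\beta=\beta'$ on $(2\sigma,1]$.
\end{prop}

\begin{proof}
Let $\tau\in[\sigma,1]$ be the least number such that $\beta=\beta'$ on $(\tau,1]$, and suppose that $\tau>2\sigma$. The rules are left-continuous step functions, so $\beta(\tau)\ne\beta'(\tau)$. The identity $(z_\tau)_t=z_{\tau t}$ gives
\[
G_{\beta,P}(z)=\int_\tau^1e_t(z)\,dt+\tau e_\tau(z)\,G_{\beta(\tau\,\cdot),P}(z_\tau),
\]
where the last function is defined by \eqref{eq:G} with $\sigma/\tau$ in place of $\sigma$. For $t\ge\tau$ the factor $e_t$ is nonzero and is the same for both rules. Hence $G_{\beta(\tau\,\cdot),P}=G_{\beta'(\tau\,\cdot),P'}$ on an interval, and so on the disc. Since $\sigma/\tau<1/2$, the expansion \eqref{eq:key} applies to both sides. It gives $\beta(\tau)=\beta'(\tau)$, a contradiction.
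\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:after}]
Write $\|\cdot\|$ for the norm of $L^1[0,1/2]$. The set $\cR_K$ is compact in $L^1(\sigma,1]$, and $\cP$ is compact under convergence of coefficients. The map $(\beta,P)\mapsto G_{\beta,P}$ is continuous into $L^1[0,1/2]$. So the minimizer exists.

By compactness and Proposition \ref{prop:ident}, for each $\eps>0$ there is $\eta>0$ such that $\|G_{\beta,P}-G_{\beta',P'}\|\le\eta$ implies $\int_{2\sigma}^1|\beta-\beta'|\le\eps$. By the choice of the estimator and Proposition \ref{prop:lln},
\[
\E\|G_{\hat\beta_n,\hat P_n}-G_{\beta,P_\fs}\|\le2\,\E\|\hat G_n-G_{\beta,P_\fs}\|\le Cn^{-1/2},
\]
uniformly in $\fs$ and $\beta$. Markov's inequality and the boundedness of $\cI$ finish the proof.
\end{proof}

\section{Analysis of indistinguishable pasts}\label{sec:lower}

This section proves Theorem \ref{thm:before}, Corollary \ref{cor:threshold} and Theorem \ref{thm:rate}(b).

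\subsection{A continuous time embedding}\label{sec:embed}
A \emph{marked tree} is either a single leaf $\lf$, or an ordered pair $[\ft_1,\ft_2]_i$ of marked trees with a mark $i\in\{0,1\}$. Its size $|\ft|$ is its number of leaves.

Given a base vertex $o$, a marked tree codes a forest hanging from $o$. The vertices of the forest are the leaves of the marked tree, and the leftmost leaf is a child of $o$. The coding is recursive:
\begin{enumerate}[\upshape (i)]
\item $\lf$ codes one child of $o$;
\item in $[\ft_1,\ft_2]_0$, the forest of $\ft_1$ hangs from $o$, and that of $\ft_2$ hangs from the leftmost leaf of $\ft_1$;
\item in $[\ft_1,\ft_2]_1$, both forests hang from $o$.
\end{enumerate}
To \emph{split} a leaf $v$ with mark $i$ is to replace it by $[\lf,\lf]_i$, with the left leaf identified with $v$. By induction, this adds one vertex to the forest: a child of $v$ if $i=0$, and a sibling of $v$ if $i=1$. A finite collection of marked trees codes a rooted tree, whose root is their common base. Every rooted tree has such a code.

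Fix $\sigma_0\in(0,\sigma)$ and put $a=\log(1/\sigma_0)$. Extend the rule to the left of $\sigma$ by its first value, and write $\rho_u=\rho(\sigma_0e^u)$ for $u\in[0,a]$. Let a collection of marked trees evolve during $[0,a]$ as follows. Each leaf splits at rate one, with mark $1$ with probability $\rho_u$. New copies of $\lf$ immigrate at rate $1-\rho_u$.

In the coded tree, every vertex $v$, including the root, then receives children at rate $1-\rho_u+\rho_ud_v$. When there are $m$ vertices the total rate is $m-\rho_u$, whatever the shape. Given the initial state and all the birth times, the coded tree therefore grows by preferential attachment, with parameter $\rho_u$ for a birth at time $u$.

We use the following initial states. Let $\mu$ be a probability law on marked trees with $\mu(\lf)>0$ and mean size $m_\mu$, and let $\Lambda$ be a finite measure on marked trees. Fix any collection with $N=\lfloor\sigma_0n/m_\mu\rfloor$ leaves in total, called the \emph{skeleton}. To \emph{start from $(\mu,\Lambda)$} is to replace the leaves of the skeleton by independent samples from $\mu$, and to add an independent Poisson collection with intensity $\Lambda$. Let $\cE$ be the event that the coded tree has exactly $n$ vertices at time $a$.

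\begin{lem}\label{lem:discrete}
Suppose that the distributions of size under $\mu$ and $\Lambda$ do not depend on $n$ and have exponential tails. Let $\eps>0$. For large $n$ we have $\pr(\cE)\ge c_0n^{-1/2}$, and the law of the final shape given $\cE$ is within $e^{-c_0n}$ in total variation of a member of $\cQ_n(\beta,\eps)$. The constants do not depend on the values taken by the rule.
\end{lem}

\begin{proof}
The number of non-root vertices at time $u$ is a sum of $N$ independent, identically distributed variables of mean $e^um_\mu$, plus an independent term due to $\Lambda$ and to immigration. The law of the summands does not depend on the rule. All the variables have exponential tails, uniformly in the rule, and the extra term is zero with probability bounded below.

At time $a$ the summands take every positive integer value with positive probability, and their sum has mean $n+O(1)$. We use Gnedenko's local limit theorem \cite[Chapter VII]{Pe}. For $N$ independent copies of an integer variable with span one and finite variance $v$, it shows that each integer within $O(1)$ of the mean of the sum has probability $(1+o(1))(2\pi Nv)^{-1/2}$. This gives the bound on $\pr(\cE)$.

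We may assume that $\eps$ is less than half of every gap $\gamma_{i+1}-\gamma_i$. Let $\cE'$ be the event that there are at most $n_0$ vertices at time $0$, and that for each change point $\gamma_i$ the number of vertices at time $\log(\gamma_i/\sigma_0)$ is within $\eps n$ of $\gamma_in$. By Chernoff's bound, $\cE'$ fails with exponentially small probability. This remains true given $\cE$.

Both events are determined by the initial state and the birth times. Condition on these, and regard the tree at the moment it has $n_0$ vertices as the past. On $\cE\cap\cE'$ the remaining steps follow a rule with the values of $\beta$, and with change points moved by at most $\eps$. So the law of the shape given $\cE\cap\cE'$ belongs to $\cQ_n(\beta,\eps)$.
\end{proof}

\subsection{Growth and its inverse}
A \emph{series} is a formal sum $X=\sum_\ft X(\ft)\,\ft$ over marked trees, with complex coefficients. Absolute values, inequalities, derivatives and integrals of series are taken coefficient by coefficient. Extend the two brackets bilinearly, and put
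\[
m_\rho(X,Y)=(1-\rho)[X,Y]_0+\rho[X,Y]_1,\qquad X*Y=[X,Y]_0+[X,Y]_1 .
\]
The \emph{substitution} $X\circ Y$ is linear in $X$ and is defined by
\[
\lf\circ Y=Y,\qquad [\ft_1,\ft_2]_i\circ Y=[\ft_1\circ Y,\ft_2\circ Y]_i .
\]
Each of its coefficients is a finite sum. Substitution is associative, with identity $\lf$. If $X$ and $Y$ are probability laws, then $X\circ Y$ is the law of a sample from $X$ whose leaves have been replaced by independent samples from $Y$. Write
\[
\bar X(z)=\sum_\ft X(\ft)z^{|\ft|},\qquad \|X\|_r=\sum_\ft|X(\ft)|\,r^{|\ft|},
\]
where $\bar X$ is a formal power series. Then $\overline{X\circ Y}(z)=\bar X(\bar Y(z))$, and $\|X\circ Y\|_r\le\|X\|_M$ whenever $\|Y\|_r\le M$.

Consider the equation
\begin{equation}\label{eq:flow}
-\partial_uY_u=m_{\rho_u}(Y_u,Y_u)-Y_u .
\end{equation}
The coefficient of each tree obeys a linear equation driven by the coefficients of smaller trees. So the value at one time determines a unique solution on all of $[0,a]$. Let $u\mapsto F_{u,v}$ be the solution with $F_{v,v}=\lf$. For $u\le v$, equation \eqref{eq:flow} is the backward equation of the splitting process. Thus $F_{u,v}$ is the law at time $v$ of the marked tree grown from one leaf at time $u$. For any series $X$, the solution with value $X$ at time $v$ is $F_{u,v}\circ X$. Hence
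\[
F_{u,v}\circ F_{v,w}=F_{u,w}\qquad\text{for }u,v,w\text{ in any order}.
\]
In particular $F_{u,0}$ is the inverse of $F_{0,u}$.

The series with coefficients $W_u(\ft)=(-1)^{|\ft|-1}F_{u,0}(\ft)$ solves $\partial_uW_u=W_u+m_{\rho_u}(W_u,W_u)$ and starts at $\lf$. It is therefore nonnegative and increasing in $u$. It equals $|F_{u,0}|$, and $\partial_u\bar W_u=\bar W_u+\bar W_u^2$. Solving this equation gives
\begin{equation}\label{eq:inverse}
\|F_{u,0}\|_r=\frac{e^ur}{1-(e^u-1)r}\qquad\text{if }(e^u-1)r<1 .
\end{equation}
Some $r>1$ is allowed exactly when $e^u<2$.

The next lemma compares two rules. It bounds each coefficient separately, which will be needed for the sharp rate.

\begin{lem}\label{lem:stable}
For all $h_0,M>0$ there are $d_0>0$ and a series $U\ge0$ with $\|U\|_M\le1$ such that the following holds. Let $h\le h_0$. Let $Y$ and $\tilde Y$ solve \eqref{eq:flow} on $[0,h]$ for two rules $\rho$ and $\tilde\rho$, with $Y_h=\tilde Y_h$. Suppose that $|Y_u|\le W$ for all $u\in[0,h]$, and that $d=\int_0^h|\rho_u-\tilde\rho_u|\,du\le d_0$. Then for all $u\in[0,h]$,
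\[
|\tilde Y_u-Y_u|\le\frac d{d_0}\,U\circ W\qquad\text{and}\qquad\overline{\tilde Y_u-Y_u}=0 .
\]
\end{lem}

\begin{proof}
The second assertion holds because $-\partial_u\bar Y_u=\bar Y_u^2-\bar Y_u$ for every rule. For the first, $Z(x)=\tilde Y_{h-x}-Y_{h-x}$ satisfies $Z(0)=0$ and
\[
\partial_xZ=-Z+m_{\tilde\rho}(Z,Y)+m_{\tilde\rho}(Y,Z)+m_{\tilde\rho}(Z,Z)+(m_{\tilde\rho}-m_\rho)(Y,Y).
\]
Variation of constants gives
\[
|Z(x)|\le d\,W*W+\int_0^x\big(|Z|*W+W*|Z|+|Z|*|Z|\big).
\]
Let $V_d$ be the solution of
\[
V_d(x)=d\,(\lf*\lf)+\int_0^x\big(V_d*\lf+\lf*V_d+V_d*V_d\big).
\]
Induction on the size of the tree shows that $|Z(x)|\le V_d(x)\circ W$. The coefficients of $V_d(x)$ are polynomials in $d$ and $x$ with nonnegative coefficients, and they vanish at $d=0$. So $V_d(x)\le(d/d_0)V_{d_0}(h_0)$ for $d\le d_0$ and $x\le h_0$.

Truncating to trees of bounded size and letting the bound grow, we see that $\|V_d(x)\|_M$ is at most the solution of $f'=4Mf+2f^2$ with $f(0)=2dM^2$. For a small enough $d=d_0$, this solution is at most one on $[0,h_0]$. Take $U=V_{d_0}(h_0)$.
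\end{proof}

\subsection{Removing the signs}
A signed series cannot be used to generate a past. The next lemma shows that a small signed perturbation of $\lf$ becomes a probability law when it is substituted into a suitable random tree.

\begin{lem}\label{lem:absorb}
For each $r>1$ there is $\eta_0>0$ with the following property. For every series $H\ge0$ with $\|H\|_{r^3}\le\eta_0$ there is a probability law $\mu$, with $\mu(\lf)>0$ and with exponential tails for the size, such that:
\begin{enumerate}[\upshape (a)]
\item If $X$ is real, $\bar X(z)=z$ and $|X-\lf|\le H$, then $\mu\circ X$ is a probability law. It has the same size distribution as $\mu$, and $\mu\circ X\ge H$.
\item If $X\ge0$ and $|X'-X|\le\eta\,(\mu\circ X)$, then for every $\ft$,
\[
\big|(\mu\circ X')(\ft)-(\mu\circ X)(\ft)\big|\le\big((1+\eta)^{2|\ft|-1}-1\big)\,(\mu\circ X)(\ft).
\]
\end{enumerate}
\end{lem}

\begin{proof}
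Let $\omega(\lf)=0$ and $\omega(\ft)=2r^{|\ft|}H(\ft)$ for $|\ft|\ge2$. Put $p=1-\|\omega\|_1$. Since $\|\omega\|_{r^2}\le2\eta_0$, we may choose $\eta_0$ so that $p\ge\max(1/r,\eta_0)$ and $\sum_\ft|\ft|\,\omega(\ft)<1$. Define $\mu$ by
\[
\mu=p\,\lf+\omega\circ\mu .
\]
This is a Galton--Watson recursion: stop with probability $p$, or choose a tree $\fu$ with probability $\omega(\fu)$ and repeat independently at each of its leaves. It is subcritical and its offspring law has exponential tails. So $\mu$ is a probability law under which the size has exponential tails. For any series $X$, the series $\nu=\mu\circ X$ satisfies $\nu=pX+\omega\circ\nu$. That is,
\begin{equation}\label{eq:rec}
\nu(\ft)=pX(\ft)+\sum\omega(\fu)\,\nu(\ft_1)\cdots\nu(\ft_l).
\end{equation}
The sum is over all ways of obtaining $\ft$ by placing trees $\ft_1,\dots,\ft_l$ at the $l\ge2$ leaves of a tree $\fu$. Each $\ft_i$ is smaller than $\ft$.

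(a) We have $X(\lf)=1$, so $\nu(\lf)=p\ge H(\lf)$. Let $|\ft|\ge2$, and assume that $\nu\ge0$ on smaller trees. Keeping only the term $\fu=\ft$ of the sum in \eqref{eq:rec} gives
\[
\nu(\ft)\ge-H(\ft)+2(rp)^{|\ft|}H(\ft)\ge H(\ft).
\]
Thus $\nu\ge H\ge0$. Also $\bar\nu=\bar\mu(\bar X)=\bar\mu$, which gives the total mass and the size distribution.

(b) Subtract the equations \eqref{eq:rec} for $X'$ and $X$, and use induction on $|\ft|$. The first terms differ by at most $\eta\,\nu(\ft)$. Since $\sum_i(2|\ft_i|-1)\le2|\ft|-2$, each product changes by a relative amount of at most $(1+\eta)^{2|\ft|-2}-1$. The sum in \eqref{eq:rec} is at most $\nu(\ft)$, because $X\ge0$. Finally, $\eta+(1+\eta)^{2|\ft|-2}\le(1+\eta)^{2|\ft|-1}$.
\end{proof}

\subsection{Before the threshold}

\begin{proof}[Proof of Theorem \ref{thm:before}]
Put $q_1=(q+2)/2$, and fix $r>1$ with $(q_1-1)r^3<1$. Let $d=d(q)$ be a small number, chosen below. Take $\sigma_0<\sigma$ so close to $\sigma$ that $q\sigma\le q_1\sigma_0$ and $\log(\sigma/\sigma_0)\le d$. Let $h=\min(a,\log q_1)$. In continuous time the two rules agree on $(h,a]$, and their $L^1$ distance is at most $2d$. Write $F$ and $F'$ for their flows, and set
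\[
Y_u=F'_{u,0},\qquad\tilde Y_u=F_{u,h}\circ F'_{h,0}.
\]
These solve \eqref{eq:flow} for $\rho'$ and $\rho$ respectively, and they agree at $u=h$. Moreover $|Y_u|\le W:=|F'_{h,0}|$ for $u\le h$. By \eqref{eq:inverse}, $\|W\|_{r^3}\le M$ for a constant $M$ that depends only on $q$. Define
\[
X=\tilde Y_0,\qquad\Delta=\int_0^h\big((1-\rho_u)\tilde Y_u-(1-\rho'_u)Y_u\big)\,du,\qquad H=|X-\lf|+|\Delta| .
\]
Apply Lemma \ref{lem:stable} with $h_0=\log q_1$, and note that $Y_0=\lf$ and $\|U\circ W\|_{r^3}\le1$. If $2d\le d_0$, we obtain $\bar X(z)=z$ and $\|H\|_{r^3}\le Cd$, where $d_0$ and $C$ depend only on $q$. Choose $d$ so that $2d\le d_0$ and $Cd\le\eta_0$, and let $\mu$ be given by Lemma \ref{lem:absorb}. Then $\mu\circ X$ is a probability law, and $\mu\circ X+\Delta\ge0$.

Using the same skeleton, start the process with rule $\beta$ from $(\mu,\mu)$, and the process with rule $\beta'$ from $(\mu\circ X,\ \mu\circ X+\Delta)$. At time $h$ the immigrants have grown into Poisson collections with intensities
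\[
J=\int_0^h(1-\rho_u)F_{u,h}\,du\qquad\text{and}\qquad J'=\int_0^h(1-\rho'_u)F'_{u,h}\,du .
\]
By construction,
\[
X\circ F'_{0,h}=F_{0,h},\qquad\Delta\circ F'_{0,h}=J-J' .
\]
So in \emph{both} processes, at time $h$, the leaves of the skeleton have been replaced by independent samples from $\mu\circ F_{0,h}$. In both, the other trees form an independent Poisson collection with intensity $\mu\circ F_{0,h}+J$. The two states at time $h$ thus have the same law. The rules agree afterwards, so the states at time $a$ have the same law, and also the same law given $\cE$. Lemma \ref{lem:discrete}, applied to each process, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Suppose that $\gamma_{i+1}>2\sigma$. Average $\hat\beta_n$ over a fixed closed interval inside $(\max(\gamma_i,2\sigma),\gamma_{i+1})$. By Theorem \ref{thm:after}, this estimates $\beta_i$ uniformly over all pasts and all nearby rules. If $\gamma_i>2\sigma$, choose $[u,v]\subset(2\sigma,1)$ with $\gamma_i$ in its interior and containing no other change point. Then
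\[
\int_u^v\beta(t)\,dt=\beta_{i-1}(\gamma_i-u)+\beta_i(v-\gamma_i).
\]
The integral and the two distinct values are recoverable, and hence so is $\gamma_i$.

If $\gamma_i<2\sigma$, obtain $\beta'$ by moving $\gamma_i$ slightly to the left, and take $q=\gamma_i/\sigma$. If $\gamma_{i+1}<2\sigma$, obtain $\beta'$ by changing $\beta_i$ slightly, and take $q=\gamma_{i+1}/\sigma$. Apply Theorem \ref{thm:before} with $\eps$ much smaller than the modification. A uniformly consistent estimator would distinguish $Q$ from $Q'$ with probability tending to one, which is impossible.
\end{proof}

\subsection{The lower bound on the rate}
After the tree has doubled, the inverse of growth has infinite mass. We replace exact cancellation by approximate cancellation, using complex growth factors.

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Choose $\sigma_0<\sigma$ and then $\theta\in(0,1/2)$ such that, with $g=1/\sigma_0>2$ and $\kappa_0=\kappa(\sigma_0)=(g-2)/(2g-2)$,
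\[
\kappa_0+3g^2\theta<\kappa(\sigma)+\eps .
\]
Fix $\beta$ in the interior of $\cI$. We compare the constant rules $\rho$ and $\rho'=\rho+\delta$, where
\[
\delta=n^{-\kappa_0-3g^2\theta}.
\]

\emph{Step 1: complex growth factors.} Let $\pi(\ft)$ be the probability that the splitting process with rule $\rho$, started from $\lf$, equals $\ft$ when it has $|\ft|$ leaves. For complex $\zeta\ne0$ define
\[
S(\zeta)=\sum_\ft\zeta^{-1}(1-\zeta^{-1})^{|\ft|-1}\pi(\ft)\,\ft .
\]
The size of a Yule process is geometric, so $F_{u,v}=S(e^{v-u})$ for $u\le v$. Thus $S(\zeta)\circ S(\xi)=S(\zeta\xi)$ for real $\zeta,\xi\ge1$. Each coefficient is a polynomial in $1/\zeta$ and $1/\xi$, so the identity holds for all nonzero $\zeta,\xi$. Define $\pi'$ and $S'$ in the same way for $\rho'$. Only the probabilities of the marks differ, so
\begin{equation}\label{eq:pi}
\pi'(\ft)/\pi(\ft)=e^{O(\delta|\ft|)} .
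\end{equation}
Put $D(\zeta)=S(g)\circ S'(\zeta)-S'(g\zeta)$. Then
\begin{equation}\label{eq:D}
D(1)=S(g)-S'(g),\qquad D(\zeta/g)\circ S'(g)=D(\zeta).
\end{equation}

\emph{Step 2: a bound on $D$.} Fix $T>0$ with $g+\theta g^2-\theta T^2\le-1/2$, and consider the rectangle
\[
\Omega=\big\{\zeta:\ \tfrac12+\theta\le\re\zeta\le g(\tfrac12+\theta),\ |\im\zeta|\le T\big\}.
\]
It contains $1$ in its interior. For $\zeta\in\Omega$, the series $Y_u=S'(e^{a-u}\zeta)$ and $\tilde Y_u=S(e^{a-u})\circ S'(\zeta)$ solve \eqref{eq:flow} for $\rho'$ and $\rho$ respectively. They agree at $u=a$, and $\tilde Y_0-Y_0=D(\zeta)$.

The points $\xi=e^{a-u}\zeta$ lie in a compact subset of $\{\re\xi>1/2\}$, on which $|1-1/\xi|$ is bounded away from one. By \eqref{eq:pi} there are constants $C_1,g_1>1$ such that, for large $n$,
\[
|Y_u|\le W:=C_1S(g_1g)=W_0\circ S(g),\qquad\text{where }W_0=C_1S(g_1).
\]
Choose $r>1$ for which $M=\max(\|W\|_{r^3},\|W_0\|_{r^3})$ is finite. Lemma \ref{lem:stable} gives $\overline{D(\zeta)}=0$ and $|D(\zeta)|\le C\delta\,U\circ W$ on $\Omega$.

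Let $\mu$ be given by Lemma \ref{lem:absorb} for $H=\frac12\eta_0(U\circ W+U\circ W_0)$, and put $\nu=\mu\circ S(g)$. None of $H,\mu,\nu$ depends on $n$. Part (a) of that lemma with $X=\lf$ gives $\mu\ge H$. Hence $\nu\ge H\circ S(g)\ge\frac12\eta_0\,U\circ W$. We conclude that
\begin{equation}\label{eq:Dbound}
|D(\zeta)|\le C\delta H\quad\text{and}\quad|D(\zeta)|\le C\delta\,\nu,\qquad\zeta\in\Omega .
\end{equation}

\emph{Step 3: approximate cancellation.} Let
\[
\chi(\zeta)=\frac1{2\pi i(\zeta-1)}\exp\Big(\frac{\log n}{g-1}\big((\zeta-1)+\theta(\zeta-1)^2\big)\Big),
\]
and let $\Omega_+$ be the right side of the rectangle. Taking real parts in the exponent gives
\[
|\chi|\le Cn^{\kappa_0+2g^2\theta}\ \text{ on }\Omega_+,\qquad|\chi|\le Cn^{\kappa_0-1/2+2\theta}\ \text{ on }\partial\Omega\setminus\Omega_+ .
\]
Here we used $\kappa_0-1/2=-1/(2g-2)$ and, on the horizontal sides, the choice of $T$. Orient $\partial\Omega$ counterclockwise and define
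\[
X=\lf+\int_{\Omega_+}\chi(\zeta)\,D(\zeta/g)\,d\zeta .
\]
This series is real, by symmetry under conjugation. For $\zeta\in\Omega_+$ we have $\zeta/g\in\Omega$. So $\bar X(z)=z$, and \eqref{eq:Dbound} gives $|X-\lf|\le Cn^{-g^2\theta}H\le H$ for large $n$. Thus $\mu\circ X$ is a probability law with the same size distribution as $\mu$.

By Cauchy's formula, $D(1)=\oint_{\partial\Omega}\chi D\,d\zeta$. Together with \eqref{eq:D} and \eqref{eq:Dbound}, this gives, for large $n$,
\[
\big|S(g)-X\circ S'(g)\big|=\Big|\int_{\partial\Omega\setminus\Omega_+}\chi(\zeta)D(\zeta)\,d\zeta\Big|\le\eta\,\nu,\qquad\eta:=n^{-1/2-\theta}.
\]
The probability law $\nu'=\mu\circ X\circ S'(g)$ has the same size distribution as $\nu$, and this distribution has exponential tails. By Lemma \ref{lem:absorb}(b),
\begin{equation}\label{eq:nu}
|\nu'(\ft)-\nu(\ft)|\le\big((1+\eta)^{2|\ft|}-1\big)\,\nu(\ft).
\end{equation}

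\emph{Step 4: the likelihood ratio.} Using the same skeleton, start the process with rule $\rho$ from $(\mu,0)$, and the process with rule $\rho'$ from $(\mu\circ X,0)$. In the first, the state at time $a$ is a function of $N$ independent trees $\ft_1,\dots,\ft_N$ with law $\nu$, and of an independent Poisson collection with intensity $(1-\rho)\int_0^aS(e^u)\,du$. In the second it is the same function, with $\nu'$, $\rho'$ and $S'$ instead.

Under either law, except with probability $O(n^{-2})$, every $\ft_i$ has size at most $\log^2n$, and so does the Poisson collection in total. By \eqref{eq:pi}, the Poisson collection then contributes $O(\delta\log^2n)$ to the log likelihood ratio.

Let $\ell(\ft)=\log(\nu'(\ft)/\nu(\ft))$ for $|\ft|\le\log^2n$, and $\ell(\ft)=0$ otherwise. By \eqref{eq:nu}, $|\ell|\le\eta_1:=C\eta\log^2n$. The size distributions of $\nu$ and $\nu'$ agree, so $\sum_\ft\nu(\ft)(e^{\ell(\ft)}-1)=0$. It follows that $\ell$ has mean $O(\eta_1^2)$ under both $\nu$ and $\nu'$. For large $n$ we have $N\eta_1^2\le n^{-\theta}$. Hoeffding's inequality now gives $|\sum_i\ell(\ft_i)|\le n^{-\theta/4}$, except with probability $O(n^{-2})$ under either law.

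The likelihood ratio is therefore $1+o(1)$, uniformly, outside an event of probability $O(n^{-2})$ under both laws. By Lemma \ref{lem:discrete}, $\cE$ has probability at least $c_0n^{-1/2}$ under both. So the two laws given $\cE$ are $o(1)$ apart in total variation. The same lemma provides a mixture $Q$ of the laws $\pr_{\fs,\beta}$ and a mixture $Q'$ of the laws $\pr_{\fs,\beta'}$ with $d_{\rm TV}(Q,Q')\to0$.

For large $n$ we have $|\beta-\beta'|\ge\delta>2n^{-\kappa(\sigma)-\eps}$. No estimate is within $n^{-\kappa(\sigma)-\eps}$ of both values. The error probabilities under $Q$ and $Q'$ thus sum to at least $1-o(1)$.
\end{proof}

\section{Rate of convergence of the estimator}\label{sec:rate}

It remains to prove Theorem \ref{thm:rate}(a). Fix $\sigma<1/2$ and a constant rule with parameter $b\in\cB$. Define $\psi_j(c,x)$ by \eqref{eq:Psi} with $G_{\beta,P_\fs}$ in place of $\hat G_n$, and let $\psi=|\psi_0|+|\psi_1|$. All constants in this section depend only on $\sigma$ and $\cB$.

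\begin{lem}\label{lem:noise}
For large $n$ and all $x\ge1$,
\[
\E\sup_{c\in\cB}|\Psi(c,x)-\psi(c,x)|\le Cx^2e^{x/2}n^{-1/2}.
\]
\end{lem}

\begin{proof}
The function $(\hat G_n-G_{\beta,P_\fs})(1-1/s)$ is bounded and analytic on $\re s>1/2$. In the integral for $\Psi_j-\psi_j$ we may therefore move the contour to $\re s=1/2+1/x$. On this line $z=1-1/s$ satisfies
\[
1-|z|\ge\frac{1-|z|^2}2=\frac1{x|s|^2}.
\]
Apply Proposition \ref{prop:lln} under the integral. The factor $e^{s^2}$ makes all powers of $|s|$ integrable.
\end{proof}

\begin{lem}\label{lem:signal}
There is $x_0$ such that, for all $x\ge x_0$ and $c\in\cB$,
\[
\psi(b,x)\le Ce^{-\lambda x}\qquad\text{and}\qquad|c-b|\le Cx^3\big(\psi(c,x)+e^{-\lambda x}\big).
\]
\end{lem}

\begin{proof}
Put $\delta=b-c$, which is bounded away from $\pm1$. By Lemma \ref{lem:expansion},
\[
s^{-c}G_{\beta,P_\fs}(1-1/s)-I_c(s)=R(s)+L(s),\qquad L=(s^\delta-1)(I_b+R)+I_b-I_c .
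\]
The contribution of $R$ to $\psi_j$ is $O(e^{-\lambda x})$, as we see by moving the contour towards $\re s=-\lambda$. If $c=b$ then $L=0$, which proves the first bound.

For the contribution of $L$, let $r=\min(\lambda,1)/2$. Move the contour to the line $\re s=-r$, with a detour along both sides of the cut $[-r,0]$. The singularity at $0$ is $O(|s|^{-|\delta|})$, so it is integrable. On the line, $I_c(s)$ and $\partial_cI_c(s)$ are bounded uniformly in $c\in\cB$, because $|s+y|\ge|y-r|$ and $\cB$ is compact in $(0,1)$. Hence $|L(s)|\le C|\delta|(1+|s|)^2$ there, and the line contributes $O(|\delta|e^{-rx})$. Near the cut, \eqref{eq:IAB} gives
\[
L=s^\delta(B_b+R)-s^{1-c}(A_b-A_c)-(B_c+R).
\]
The last term is analytic across the cut. Computing the jumps of $s^\delta$ and $s^{1-c}$, we find
\begin{equation}\label{eq:hankel}
\psi_j(c,x)=\int_0^r(-y)^je^{-xy}\big(y^\delta f_1(y)+y^{1-c}f_2(y)\big)\,dy+O\big(|\delta|e^{-rx}+e^{-\lambda x}\big),
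\end{equation}
where
\[
f_1(y)=-\frac{\sin\pi\delta}\pi\,e^{y^2}(B_b+R)(-y),\qquad f_2(y)=\frac{\sin\pi c}\pi\,e^{y^2}(A_b-A_c)(-y).
\]
Both functions and their derivatives are $O(|\delta|)$ on $[0,r]$. For the derivative of $R$ this uses $|R|\le1$ and Cauchy's estimate. By \eqref{eq:IAB},
\[
f_2(0)=\frac{\delta\,\sin\pi c}{\pi(1-b)(1-c)} .
\]

The number $f_1(0)$ depends on the past. We eliminate it by forming $(1+\delta)\psi_0+x\psi_1$ and using
\[
\int_0^\infty(1+\delta-xy)\,y^pe^{-xy}\,dy=(\delta-p)\,\Gamma(p+1)\,x^{-p-1},\qquad p>-1 .
\]
The right side vanishes for $p=\delta$. For $p=1-c$ it equals $(b-1)\Gamma(2-c)x^{c-2}$. Replacing $f_1,f_2$ by their values at $0$, and extending the integral in \eqref{eq:hankel} to infinity, changes the combination by
\[
O\big(|\delta|(x^{-\delta-2}+x^{c-3})\big)=O\big(|\delta|\,x^{c-2-b}\big).
\]
The reflection formula $\Gamma(c)\Gamma(1-c)=\pi/\sin\pi c$ now yields
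\[
(1+\delta)\psi_0(c,x)+x\,\psi_1(c,x)=-\delta\,x^{c-2}\Big(\frac1{\Gamma(c)}+O(x^{-b})\Big)+O(xe^{-\lambda x}).
\]
For $x$ larger than a constant $x_0$, the bracket is bounded away from zero. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
By Lemma \ref{lem:noise}, Markov's inequality and a union bound, with probability $1-O(1/\log n)$ we have
\[
\sup_{c\in\cB}|\Psi(c,x)-\psi(c,x)|\le\tfrac12w_n(x)\qquad\text{for all integers }1\le x\le\log n .
\]
Work on this event, and let $x_n=\lceil\log n/(2\lambda+1)\rceil$. For large $n$ we have $x_0\le x_n\le\log n$. For $x\ge x_n$ we have $e^{-\lambda x}\le e^{x/2}n^{-1/2}$. The first bound of Lemma \ref{lem:signal} then gives $\Psi(b,x)\le w_n(x)$ for all integers $x\in[x_n,\log n]$. Hence $x(b_n^*)\le x(b)\le x_n$, and so
\[
\psi(b_n^*,x_n)\le\tfrac32\,w_n(x_n)\le C(\log n)^4\,n^{-\kappa(\sigma)} .
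\]
The second bound of Lemma \ref{lem:signal} gives $|b_n^*-b|\le C(\log n)^7n^{-\kappa(\sigma)}$. Since $\beta$ is a Lipschitz function of $b\in\cB$, the theorem follows.
\end{proof}

\end{document}
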